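\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{\bf The Tradeoff between Momentum and Asynchrony Reverses for Adam: Tight Rates in Distributed Nonconvex Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Asynchronous stochastic gradient descent enjoys a speedup that is linear in the number of workers, and the usual advice is to lower its momentum as workers are added. Liu et al.\ (2018) asked what tradeoff holds for Adam. We show that, in the worst case, Adam differs on both counts. Let $\tau$ be the delay and let $M=1/(1-\beta_1)$. For high-dimensional smooth nonconvex problems and sufficiently long runs, asynchronous Adam with its other hyperparameters optimally tuned needs
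$$\Theta\Big(\sqrt M+\tau\min\{1,\sqrt{\tau/M}\}\Big)$$
times as many stochastic gradients as optimally tuned serial Adam. The upper and lower bounds match up to universal constants. Hence the delay that Adam tolerates, $\tau\lesssim(1-\beta_1)^{-2/3}$, \emph{grows} with the momentum. With $W$ workers, the best momentum satisfies $1-\beta_1\asymp W^{-3/2}$, and the best speedup is of order $W^{1/4}$. The obstruction is that Adam's normalization lets coordinates with small gradients move uphill indefinitely, which cancels the slow descent of noisy coordinates.
\end{abstract}

\section{Introduction}

Large neural networks are usually trained with Adam \citep{kingma} on many machines. To keep the machines busy, parameter servers and pipelines often apply gradients that were computed at old parameters. With $W$ equally fast workers reporting in turn, every gradient has delay $\tau=W-1$. Asynchronous Adam (Async-Adam) then receives, at iteration $k\ge1$, a stochastic gradient $g_k$ of the objective $f$ at $x_{k-\tau}$, and sets
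\begin{align}\label{adam}
\begin{split}
m_k&=\beta_1m_{k-1}+(1-\beta_1)g_k,\qquad v_k=\beta_2v_{k-1}+(1-\beta_2)g_k^2,\\
x_{k+1}&=x_k-\eta u_k,\qquad u_k=\frac{\hat m_k}{\sqrt{\hat v_k}+\delta},\qquad \hat m_k=\frac{m_k}{1-\beta_1^k},\quad \hat v_k=\frac{v_k}{1-\beta_2^k}.
\end{split}
\end{align}
Operations are coordinatewise, $m_0=v_0=0$, $x_k=x_1$ for $k\le1$, and $0/0=0$.

For stochastic gradient descent (SGD), the delay affects only a lower order term of the rate, so the speedup is linear in $W$ \citep{stich,koloskova,mishchenko}. Momentum complicates this picture. \citet{mitliagkas} argue that asynchrony acts as additional momentum. \citet{liu} analyze asynchronous momentum SGD for streaming PCA, and the delay that their analysis allows, roughly $(1-\mu)^2/\sqrt\eta$, shrinks as the momentum $\mu$ grows. They leave the corresponding question for Adam open. Two gaps remain in the later literature.

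{\bf (A)} The available results are upper bounds. \citet{jung} prove convergence of Async-Adam, treating $\beta_1$ as a constant and dividing the step size by $\sqrt{1+\tau}$. \citet{gratton} prove convergence for a family of asynchronous adaptive methods. Such bounds cannot tell whether a loss of speedup comes from the algorithm or from its analysis. The role of momentum is unclear even without delay, where the bound of \citet{defossez} scales as $(1-\beta_1)^{-1}$.

{\bf (B)} Experiments do not follow the SGD picture. \citet{zmushko} find that, for Adam and related optimizers, a \emph{larger} momentum consistently reduces the damage done by a one-step delay. \citet{ajanthan} also use a large momentum in asynchronous pipelines, and attribute its benefit to Nesterov's look-ahead, which \eqref{adam} does not have.

This leads to the following question:
\begin{center}
\emph{\textbf{How much can Adam gain from asynchronous workers,\\ and does momentum help or hurt?}}
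\end{center}

We answer it up to universal constants. Write
\begin{align}\label{psi}
M=\frac1{1-\beta_1},\qquad \psi=\sqrt M+\tau\min\Big\{1,\sqrt{\frac\tau M}\Big\}.
\end{align}
For smoothness $\Lambda$, noise level $\sigma$ and initial gap $\Delta$, Async-Adam needs $\Theta(\psi\Lambda\Delta\sigma^2/\eps^4)$ iterations to find an $\eps$-stationary point. Corollary \ref{cor} gives the precise range of parameters. There are three consequences.

First, the tradeoff is reversed. The delay costs only a constant factor if and only if
$$\tau\lesssim(1-\beta_1)^{-2/3}.$$
Second, once $W\ge M$, the $W$ workers together are no faster than one well tuned worker. Third, no constant hyperparameters with $\beta_2\ge\beta_1$ restore the linear speedup. The minimum of $\psi$ has order $W^{3/4}$, so the best speedup has order $W^{1/4}$. Momentum sign descent has a linear speedup on the same class of problems, so the loss is due to Adam itself.

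The mechanism differs from the counterexample of \citet{reddi}, which uses a correlation between $g_k$ and $v_k$. Our lower bounds hold however close $\beta_2$ is to one. They use the fact that Adam moves a coordinate at speed about $\eta$ even when its partial derivative is tiny. Such a coordinate serves as a clock that costs almost no function value, and the objective can use the clock to present any slowly varying signal to the other coordinates. The factor $\psi$ measures how fast such a signal can drive Adam uphill. We bound this rate by a one-dimensional energy inequality, and we give constructions that attain both terms of \eqref{psi}. We know of no earlier lower bound that separates Async-Adam from asynchronous SGD.

\medskip\noindent{\bf Notations}: The letters $c,C$ denote positive universal constants, which may change between occurrences. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when also $b\lesssim a$. The $i$-th coordinate of $x$ is $x^{(i)}$, and $t_+=\max\{t,0\}$. Given weights $L_i>0$, let $\|x\|_L^2=\sum_iL_i(x^{(i)})^2$ and $\|x\|_*^2=\sum_i(x^{(i)})^2/L_i$. For a scalar sequence, $\|\cdot\|$ is the $\ell_2$ norm over time.

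\section{Async-Adam and the Problem Class}

Adam is meant for problems whose coordinates have different scales. We therefore use coordinatewise assumptions and the $\ell_1$ norm of the gradient, in the spirit of \citet{bernstein} and \citet{liupan}.

\begin{assumption}\label{ass1}
There are weights $L_i>0$ with $\sum_iL_i\le\Lambda$ such that $\|\nabla f(x)-\nabla f(x')\|_*\le\|x-x'\|_L$ on $\RR^d$. Moreover, $f(x_1)-\inf f\le\Delta$.
\end{assumption}

\begin{assumption}\label{ass2}
We have $g_k=g(x_{k-\tau},z_k)$ with i.i.d.\ samples $z_k$ and $\EE_z\, g(x,z)=\nabla f(x)$. There are $\sigma_i\ge0$ with $\sum_i\sigma_i\le\sigma$ such that $|g^{(i)}(x,z)-\partial_if(x)|\le\sigma_i$ for all $x,z,i$.
\end{assumption}

Let $\cP_d$ be the class of such problems. Gradients need not be bounded. A function that is $L$-smooth in the Euclidean sense satisfies the smoothness condition with $\Lambda=dL$. We always assume $0\le\beta_1\le\beta_2<1$, which includes the default setting. Put
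$$a_k=\frac{1-\beta_1}{1-\beta_1^k},\qquad b_k=\frac{1-\beta_2}{1-\beta_2^k},\qquad b=1-\beta_2.$$
Then $\hat m_k=(1-a_k)\hat m_{k-1}+a_kg_k$ and $\hat v_k=(1-b_k)\hat v_{k-1}+b_kg_k^2$. Both $a_k$ and $b_k$ are nonincreasing, and
\begin{align}\label{weights}
\max\{b,1/k\}\le b_k\le b+1/k,\qquad \max\{b_k,1/M\}\le a_k\le 1/M+1/k.
\end{align}

We define the complexity $N_\eps(\beta_1,\tau)$ as the least $T$ for which some $\eta>0$, $\beta_2\in[\beta_1,1)$ and $\delta\ge0$ ensure, on every problem in $\cP_d$, that $\min_{k\le T}\|\nabla f(x_k)\|_1<\eps$ with probability at least $1/2$. The hyperparameters may depend on $\Lambda,\sigma,\Delta,\eps,\tau,\beta_1$ and $d$. The running time with $W=\tau+1$ workers is proportional to $N_\eps/W$.

\section{Convergence Analysis}

We first bound the complexity from above, then from below, and finally read off the tradeoff. All proofs are in the appendix.

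\subsection{Global Convergence}

Throughout this subsection we assume, for a large enough $C$, that
\begin{align}\label{cond}
\beta_2\ge\frac12,\quad 0<\delta\le\frac\sigma d,\quad T\ge C\iota\Big(\frac1b+M^2\Big),\quad\text{where }\ \iota=\log(eT)+\log\Big(1+\frac{\sigma+\sqrt{\Lambda\Delta}+\Lambda\eta}\delta\Big).
\end{align}
Fix a coordinate $i$ and suppress its index. Let $G_k=\partial_if(x_k)$, and define
$$J=\sum_{k=2}^T(G_k-G_{k-1})^2,\qquad q_k=\beta_1q_{k-1}+(1-\beta_1)G_{k-\tau},\qquad H_k=\frac{(1-\beta_1^k)^{-1}}{\sqrt{\hat v_k}+\delta+2\sigma_i\sqrt{b_k}},$$
with $q_0=0$. Thus $q_k$ is the momentum without its noise, and $H_k$ is a slightly damped version of Adam's preconditioner. To first order, this coordinate lowers $f$ by $\eta\sum_kG_ku_k$. The next lemma bounds how negative this sum can be.

\begin{lemma}\label{key}
Under \eqref{cond}, we have $\sum_{k\le T}u_k^2\lesssim T$ surely, and
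$$\EE\sum_{k\le T}G_ku_k\ \ge\ \frac14\,\EE\sum_{k\le T}H_kq_k^2-C\psi\sqrt{T\,\EE J}-C(M+\tau)\sigma_iT\sqrt b.$$
\end{lemma}

If one treats the lag of the momentum as an error, the middle term has coefficient $M+\tau$. To obtain $\psi$, we add a thresholded cross term to the kinetic energy, and we exploit the fact that a large momentum makes $u_k$ vary slowly. Summing over coordinates gives the following theorem.

\begin{theorem}\label{upper}
Under \eqref{cond}, every problem in $\cP_d$ satisfies
$$\frac1T\sum_{T/2<k\le T}\EE\|\nabla f(x_k)\|_1\lesssim\sqrt{\sigma R}+R+(M+\tau)\Lambda\eta,\qquad R=\frac\Delta{\eta T}+\psi\Lambda\eta+(M+\tau)\sigma\sqrt{1-\beta_2}.$$
\end{theorem}

The last term of $R$ accounts for the correlation between $g_k$ and $v_k$, and it vanishes as $\beta_2\to1$. We next show that the other two terms cannot be improved.

\subsection{Worst-Case Algorithmic Dynamics}

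Let $\psi_0=1+\tau\min\{1,\sqrt{\tau/M}\}$. Up to a constant, $\psi$ is the larger of $\psi_0$ and $\sqrt M$.

\begin{theorem}\label{lower}
There are universal constants $c_*,c>0$ such that the following holds. Let $\eps\le c\min\{\sigma/(\tau+1),\Lambda\Delta/\sigma\}$ and $s=\sigma/\eps$. Let $1\le\phi\le\psi$ if $M\le c_*s^2$, and $1\le\phi\le s^{1/3}$ otherwise. Put $N_\phi=\phi\Lambda\Delta\sigma^2/\eps^4$.
\begin{enumerate}
\item[(i)] If $d\ge N_\phi^5$, then for all $\eta>0$, $\beta_2\in[\beta_1,1)$ and $\delta\ge0$ there is a problem in $\cP_d$ on which, with probability at least $4/5$,
$$\|\nabla f(x_k)\|_1\ge\eps\qquad\text{for all }k\le cN_\phi.$$
\item[(ii)] If $M\le c_*s^2$, $\phi\le\psi_0$ and $\delta\le\eps^2/(\sigma(\tau+1))$, the same conclusion holds for every $d\ge3$.
\end{enumerate}
\end{theorem}

The ideas are as follows. One coordinate has derivative $-\eps$ and noise of size $\sigma$. Adam moves it at speed about $\eta\eps/\sigma$, so it lowers $f$ by about $\eta\eps^2/\sigma$ per iteration. The other coordinates form a \emph{pump}, which raises $f$ by about $\psi\Lambda\eta^2$ per iteration. If $\eta\gg\eps^2/(\psi\Lambda\sigma)$, the pump wins and the slope never has to end. Otherwise, using up the gap $\Delta$ takes of order $\psi\Lambda\Delta\sigma^2/\eps^4$ iterations. There are two pumps.

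\medskip\noindent{\bf $\bullet$ Pump I: Stale Oscillations.} The clock makes one partial derivative oscillate with frequency $\omega$. Smoothness permits an amplitude of order $\Lambda\eta/\omega$. Momentum alone shifts the phase by less than a quarter period. Together with the delay, the shift exceeds a quarter period at some $\omega\asymp1/\sqrt{\tau(M+\tau)}$, and the coordinate then moves uphill on average. A larger momentum attenuates this oscillation more strongly, which is why it helps.

\medskip\noindent{\bf $\bullet$ Pump II: Stored Noise.} After $M$ noisy steps, a coordinate has a random velocity of size $\eta/\sqrt M$, which it retains for about $M$ more steps. Other coordinates record the noise. They then switch on a slope of size $\Lambda\eta M$ that opposes this velocity, and the coordinate coasts up the slope. This raises $f$ at rate $\sqrt M\Lambda\eta^2$, and is the price of a large momentum.

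\subsection{The Tradeoff}

\begin{corollary}\label{cor}
(a) Let $\bar N=\psi\Lambda\Delta\sigma^2/\eps^4$. If $\eps\le c\sigma/(\tau+\sqrt M)$, $d\ge\bar N^5$ and $\Lambda\Delta\ge(M+\tau)^2\sigma^2\log d$, then
$$N_\eps(\beta_1,\tau)\asymp\Big(\sqrt M+\tau\min\{1,\sqrt{\tau/M}\}\Big)\frac{\Lambda\Delta\sigma^2}{\eps^4}.$$
(b) Let $W=\tau+1$ and $\bar N=W^{3/4}\Lambda\Delta\sigma^2/\eps^4$. If $\eps\le c\sigma W^{-9/4}$, $d\ge\bar N^5$ and $\Lambda\Delta\ge W^3\sigma^2\log d$, then
$$\min_{\beta_1\in[0,1)}N_\eps(\beta_1,\tau)\asymp W^{3/4}\,\frac{\Lambda\Delta\sigma^2}{\eps^4},$$
and this order is attained at $1-\beta_1=W^{-3/2}$.
\end{corollary}

For small $\eps$, the conditions hold with $d=\lceil\bar N^5\rceil$ and all large $\Delta$. The stated condition on $\Lambda\Delta$ is needed only for the upper bound, where it absorbs a burn-in of order $(M+\tau)^2\iota\sigma^4/\eps^4$. The lower bound needs only $\Lambda\Delta\gtrsim\sigma\eps$. At $\tau=0$, part (a) shows that the exact price of momentum in serial Adam is $(1-\beta_1)^{-1/2}$.

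\begin{remark}
The class $\cP_d$ itself admits a linear speedup. Consider $x_{k+1}=x_k-\eta\sign(\hat m_k)$. The argument of \citet{cutkosky} applies; see \citet{sadiev} for asynchronous methods of this kind. Indeed,
\begin{gather*}
f(x_{k+1})\le f(x_k)-\eta\|\nabla f(x_k)\|_1+2\eta\|\hat m_k-\nabla f(x_k)\|_1+\Lambda\eta^2/2,\\
\EE\|\hat m_k-\nabla f(x_k)\|_1\le(M+\tau)\Lambda\eta+\sigma\sqrt{a_k}.
\end{gather*}
With $M\asymp\sigma^2/\eps^2$ and $\eta\asymp\eps/(\Lambda(M+\tau))$, the complexity is $O(\Lambda\Delta\sigma^2/\eps^4+\tau\Lambda\Delta/\eps^2+\sigma^2/\eps^2)$. Sign descent moves noisy coordinates as fast as noiseless ones, and Adam does not.
\end{remark}

\section{Extension to Time-Varying Delay}

The benefit of momentum depends on the regularity of the delays. Suppose that all $W$ workers read the same iterate, and that the server then applies their gradients one at a time. The delays are $\tau_k=(k-1)\bmod W$, so they are at most $\tau=W-1$. For this schedule, no momentum gives more than a constant speedup.

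\begin{proposition}\label{burst}
Let $g_k=g(x_{k-\tau_k},z_k)$ with $\tau_k=(k-1)\bmod W$. Let $\eps\le c\min\{\sigma/W,\Lambda\Delta/\sigma\}$, $\delta\le\eps^2/(\sigma W)$ and $d\ge2$. For all $\eta>0$ and $0\le\beta_1\le\beta_2<1$, there is a problem in $\cP_d$ on which, with probability at least $4/5$, we have $\|\nabla f(x_k)\|_1\ge\eps$ for all $k\le cW\Lambda\Delta\sigma^2/\eps^4$.
\end{proposition}

\section{Open Questions}

{\bf (A)} Our hard problems depend on the hyperparameters. The direction of the tradeoff agrees with the experiments of \citet{zmushko}, but we do not claim that the exponents describe any particular network.

{\bf (B)} The term $\sqrt M$, and the treatment of large $\delta$, use a high dimension and unequal weights $L_i$. We do not know the exact rate in a fixed dimension.

{\bf (C)} We assume constant hyperparameters, $\beta_2\ge\beta_1$ and bounded noise. Step size schedules and random delays are not covered, and we do not know whether the burn-in in Corollary \ref{cor} can be shortened.

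\appendix
\section{Proofs}

We write $\beta=\beta_1$ throughout.

\subsection{Proof of Lemma \ref{key}}

The logarithmic sum and the predictable preconditioner in Step 1 are standard devices \citep{ward,defossez}. The kinetic energy in Step 5 is a discrete form of the Lyapunov function of \citet{barakat}.

Put $\Gamma_k=G_{k-\tau}$, $D_k=\Gamma_k-\Gamma_{k-1}$, $\xi_k=g_k-\Gamma_k$ and $\zeta_k=m_k-q_k$. Then $\sum_{k\le T+\tau}D_k^2=J$ and $|\zeta_k|\le\sigma_i$. Let
$$\hat h_k=\frac1{\sqrt{\hat v_k}+\delta},\qquad h_k=\frac{\hat h_k}{1-\beta^k},\qquad \hat H_k=(1-\beta^k)H_k,$$
so that $u_k=m_kh_k$. We set $h_k,H_k,u_k$ to zero outside $1\le k\le T$.

\medskip\noindent{\bf Step 1: Basic estimates.} For $k\ge2$ we have $\hat v_k\ge(1-b_k)\hat v_{k-1}$, $b_k\ge(1-b_k)b_{k-1}$ and $b_k\le2/3$. Hence each of $\hat h,h,\hat H,H$ grows at step $k$ by a factor at most $(1-b_k)^{-1/2}\le\sqrt3$. Since $\beta(1-\beta^{k-1})/(1-\beta^k)=1-a_k\le\min\{\beta,1-b_k\}$, we also have
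\begin{align}\label{mono}
\beta h_k\le\sqrt\beta\,h_{k-1},\qquad\beta H_k\le\sqrt\beta\,H_{k-1}\qquad(k\ge2).
\end{align}

By Jensen's inequality, $\hat m_k^2\le\sum_j\beta_2^{k-j}g_j^2\le k\hat v_k$. So $|u_k|\le\sqrt T$ in every coordinate. As $\|\nabla f(x_1)\|_*^2\le2\Delta$, all of $|g_k|$, $|\Gamma_k|$, $\sqrt{\hat v_k}$ are at most $\bar G=\sigma+\sqrt{2\Lambda\Delta}+\Lambda\eta T^{3/2}$, and $\log(1+\bar G/\delta)\le2\iota$.

Let $Y_k=\hat v_k+\delta^2$. For $k\ge2$,
$$b_kg_k^2\hat h_k^2\le1-(1-b_k)Y_{k-1}/Y_k\le\log(Y_k/Y_{k-1})+2b_k.$$
Summing gives $\sum b_kg_k^2\hat h_k^2\lesssim\iota+bT\lesssim bT$, and so $\sum g_k^2\hat h_k^2\lesssim T$. Using $(1-\beta^k)^{-1}\le1+M/k$ and $g_k^2\hat h_k^2\le k$, we obtain $\|gh\|^2\lesssim T+M^2\log(eT)\lesssim T$. By \eqref{mono}, for all integers $k$,
\begin{align}\label{urec}
u_k=\rho_ku_{k-1}+g_kh_k/M\qquad\text{with }0\le\rho_k\le\sqrt\beta.
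\end{align}
Therefore $\|u\|\le2\|gh\|\lesssim\sqrt T$, which is the first claim.

Define $\hat H_k^\circ,H_k^\circ$ like $\hat H_k,H_k$, with $g_k$ replaced by $\Gamma_k$. They are determined by $z_1,\dots,z_{k-1}$. We have $|1/\hat H_k-1/\hat H_k^\circ|\le\sigma_i\sqrt{b_k}$, and hence $H_k/H_k^\circ\in[1/2,2]$. The conditional expectations of $g_k^2$ and $\Gamma_k^2+\xi_k^2$ agree, so
\begin{align}\label{budget}
\EE\|\Gamma H\|^2+\EE\|\xi H\|^2\lesssim T,\qquad\EE\sum_k b_k(\Gamma_k^2+\xi_k^2)\hat H_k^2\lesssim bT.
\end{align}
The quantity $\min\{\beta^{-1/2}H_{k-1},2H_k^\circ\}$ is predictable and at least $H_k$; its first entry is omitted if $k=1$ or $\beta=0$. Replace $H_k$ by it and expand $\zeta_k=\beta\zeta_{k-1}+\xi_k/M$. This gives $\EE\zeta_k^2H_k^2\le\beta\,\EE\zeta_{k-1}^2H_{k-1}^2+4M^{-2}\EE(\xi_kH_k^\circ)^2$, and thus
\begin{align}\label{zeta}
\EE\|\zeta H\|^2\lesssim T/M.
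\end{align}
Finally, let $\theta_k=|1-H_{k+1}/H_k|$ for $k\le T$. The increases of $\log H_k$ sum to $O(\sum b_k)$, and $\log(H_1/H_T)\lesssim\iota$. Hence
\begin{align}\label{theta}
\|\theta\|^2\lesssim1+\sum_{k<T}|\log(H_{k+1}/H_k)|\lesssim bT.
\end{align}

Now let $\ell=\tau$ if $\tau\le M-1$, and $\ell=0$ otherwise. With $P_k=\Gamma_k+\ell D_k$, we split
$$\sum G_ku_k=\sum(G_k-P_k)u_k+\sum P_km_k(h_k-H_k)+\sum P_k\zeta_kH_k+\sum P_kq_kH_k.$$
Steps 2 to 5 treat these four sums in order.

\medskip\noindent{\bf Step 2: Gradients in flight.} If $\ell=0$, the first sum has modulus at most $\tau\sqrt J\|u\|$, and $\tau\lesssim\psi$. If $\ell=\tau\ge1$, it equals $\sum_{j=1}^\tau\sum_kD_k(u_{k-j}-u_k)$.

Fix $j\le\tau$. Iterating \eqref{urec} gives $u_k=\rho_k'u_{k-j}+r_k$, with $0\le\rho'_k\le1$ and $\|r\|\le(j/M)\|gh\|$. Since $(1-\rho)^2\le1-\rho^2$ on $[0,1]$,
$$\sum_k(1-\rho_k')^2u_{k-j}^2\le\|u\|^2-\|u-r\|^2\le2\|u\|\|r\|\lesssim jT/M.$$
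So $\sum_k(u_{k-j}-u_k)^2\lesssim\tau T/M$. In both cases, the first sum is $O(\psi\sqrt{TJ})$.

\medskip\noindent{\bf Step 3: Extra damping.} We have $m_k(h_k-H_k)=2\sigma_i\sqrt{b_k}\hat H_ku_k$ and $|P_k|\le(\tau+1)(|\Gamma_k|+|\Gamma_{k-1}|)$, with $\Gamma_0=\Gamma_1$. By Cauchy--Schwarz and \eqref{budget}, the second sum has expected modulus $O((\tau+1)\sigma_iT\sqrt b)$.

\medskip\noindent{\bf Step 4: Noise.} Write $\zeta_k=\xi_k-(M-1)(\zeta_k-\zeta_{k-1})$ and sum by parts. The third sum becomes
$$\ell\sum D_k\zeta_kH_k+(M-1)\sum\zeta_kD_{k+1}H_{k+1}+(M-1)\sum\zeta_k\Gamma_k(H_{k+1}-H_k)+\sum\Gamma_k\xi_kH_k.$$
By \eqref{zeta} and $\ell\le M$, the first two terms have expected modulus $O(\sqrt{MT\,\EE J})$. The third has modulus at most $M\sigma_i\|\Gamma H\|\|\theta\|$, whose expectation is $O(M\sigma_iT\sqrt b)$ by \eqref{budget} and \eqref{theta}. In the expectation of the fourth, we may replace $H_k$ by $H_k-H_k^\circ$, and $|H_k-H_k^\circ|\le\sigma_i\sqrt{b_k}H_k\hat H_k^\circ$. So that expectation is $O(\sigma_iT\sqrt b)$ by \eqref{budget}.

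\medskip\noindent{\bf Step 5: Signal.} From $\Gamma_k=q_k+(M-1)(q_k-q_{k-1})$ and \eqref{mono},
\begin{align}\label{kinetic}
\Gamma_kq_k\ge q_k^2+\tfrac{M-1}2(q_k^2-q_{k-1}^2),\qquad(M-1)(H_{k+1}-H_k)\le M(\sqrt\beta-\beta)H_k\le\tfrac12H_k.
\end{align}
If $\ell=0$, summation by parts shows that the fourth sum is at least $\frac34\sum H_kq_k^2$.

Suppose now that $1\le\ell=\tau\le M-1$. Let $\varrho=12\sqrt{\tau/M}$ and
$$\Phi(\gamma,q)=\gamma\,\sign(q)\,(|q|-\varrho|\gamma|)_+,\qquad\Phi_k=\Phi(\Gamma_k,q_k).$$
This function is locally Lipschitz and satisfies $|\Phi|\le q^2/(4\varrho)$. Where the derivatives exist, $|\partial_\gamma\Phi-q|\le2\varrho|\gamma|$ and $\partial_q\Phi=\gamma\,1\{|q|>\varrho|\gamma|\}$. Since $M(q_k-q_{k-1})=\Gamma_{k-1}-q_{k-1}+D_k$, we get
\begin{align*}
|\Phi_k-\Phi(\Gamma_{k-1},q_k)-q_kD_k|&\le2\varrho|D_k|(|\Gamma_k|+|\Gamma_{k-1}|),\\
M|\Phi(\Gamma_{k-1},q_k)-\Phi_{k-1}|&\le(\varrho^{-2}+\varrho^{-1})(q_k^2+q_{k-1}^2)+|D_k||\Gamma_{k-1}|.
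\end{align*}
For the second line, note that its left side vanishes unless $\varrho|\Gamma_{k-1}|<\max\{|q_k|,|q_{k-1}|\}$.

Let $V_k=\frac{M-1}2q_k^2+\tau\Phi_k$. Then $0\le V_k\le(M-1)q_k^2$, and
$$P_kq_k\ge q_k^2+V_k-V_{k-1}-\tfrac{13}{144}(q_k^2+q_{k-1}^2)-C\psi|D_k|(|\Gamma_k|+|\Gamma_{k-1}|).$$
Multiply by $H_k$ and sum. By \eqref{kinetic},
$$\sum H_k(V_k-V_{k-1})=\sum V_k(H_k-H_{k+1})\ge-\tfrac12\sum H_kq_k^2.$$
Also $\frac{13}{144}(1+\sqrt3)\le\frac14$. So the fourth sum is at least $\frac14\sum H_kq_k^2-C\psi\sqrt J\|\Gamma H\|$. Taking expectations and using \eqref{budget} completes the proof.\qed

\subsection{Proof of Theorem \ref{upper}}

Let $J_i$ be the quantity $J$ for coordinate $i$. By Assumption \ref{ass1} and Lemma \ref{key},
$$\sum_iJ_i/L_i\le\sum_{k\le T}\|x_{k+1}-x_k\|_L^2\lesssim\Lambda\eta^2T.$$
Cauchy--Schwarz then gives $\sum_i\sqrt{T\,\EE J_i}\lesssim\Lambda\eta T$. Smoothness also gives $\sum_k\langle\nabla f(x_k),u_k\rangle\le\Delta/\eta+C\Lambda\eta T$. Hence Lemma \ref{key} implies
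\begin{align}\label{diss}
\frac1T\sum_i\EE\sum_kH_kq_k^2\lesssim R.
\end{align}

It remains to remove the weights $H_k$. Fix a coordinate. The recursion $\Gamma_k-q_k=\beta(\Gamma_{k-1}-q_{k-1}+D_k)$ and the bound $\beta^{T/4}\bar G\le\delta/T$, which follows from \eqref{cond}, give
\begin{align}\label{lag}
\Big(\sum_{T/4<k\le T}(\Gamma_k-q_k)^2\Big)^{1/2}\le M\sqrt J+\delta.
\end{align}
Since $\Gamma_k^2\le q_k^2+2|\Gamma_k||\Gamma_k-q_k|$, estimates \eqref{budget}, \eqref{diss} and \eqref{lag} yield
$$\frac1T\sum_i\EE\sum_{k>T/4}H_k\Gamma_k^2\lesssim R+M\Lambda\eta+\sigma.$$

Let $\sigma'=2\sigma_i+\delta$ and $Z_k=(\hat v_k+\sigma'^2)^{1/2}$, so that $1/H_k\le\sqrt2Z_k$. For $k>T/4$ we have $b\le b_k\le2b$. Dividing the recursion for $Z_k^2$ by $Z_k$ gives
$$Z_k\le\sqrt{1-b_k}\,Z_{k-1}+b_k\frac{g_k^2+\sigma'^2}{Z_k}\le(1-b/2)Z_{k-1}+2b(2\sigma'+3H_k\Gamma_k^2).$$
Unroll this from time $\lfloor T/4\rfloor$. By \eqref{cond}, the initial value contributes at most $\delta$ when $k>T/2$. As $\sum_i\sigma'\le3\sigma$, we obtain
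$$\frac1T\sum_i\EE\sum_{T/2<k\le T}1/H_k\lesssim\sigma+R+M\Lambda\eta.$$
Together with \eqref{diss} and Cauchy--Schwarz, this gives
$$\frac1T\sum_{T/2<k\le T}\EE\|q_k\|_1\lesssim\sqrt{R(\sigma+R+M\Lambda\eta)}\lesssim\sqrt{\sigma R}+R+M\Lambda\eta.$$
Finally, $\sum_{k\le T}(G_k-\Gamma_k)^2\le\tau^2J$. With \eqref{lag}, replacing $q_k$ by $\nabla f(x_k)$ therefore costs $O((M+\tau)\Lambda\eta+\sigma/\sqrt T)$, and $\sigma/\sqrt T\le\sigma\sqrt b\le R$.\qed

\subsection{Two Tools for the Lower Bounds}

As in \citet{drori}, we prescribe the objective at the iterates and then interpolate. A \emph{jet} is a triple $(x_j,f_j,G_j)$ consisting of a node, a value and a gradient. A family of jets is \emph{compatible} if, for all $j,l$,
$$|f_l-f_j-\langle G_j,x_l-x_j\rangle|\le\tfrac18\|x_l-x_j\|_L^2,\qquad\|G_l-G_j\|_*\le\tfrac18\|x_l-x_j\|_L.$$
The formula in the next proof is due to \citet{azagra}.

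\begin{lemma}\label{ext}
Every finite compatible family is interpolated by a function $f$ with $\|\nabla f(x)-\nabla f(x')\|_*\le\|x-x'\|_L$ and $\inf f\ge\min_j(f_j-\frac12\|G_j\|_*^2)$.
\end{lemma}

\begin{proof}
After rescaling the coordinates, both norms equal the Euclidean norm $|\cdot|$. Let $Q_j^\pm(x)=f_j+\langle G_j,x-x_j\rangle\pm\frac12|x-x_j|^2$. With $r=|x-x_j|+|x-x_l|$, compatibility gives $Q_l^+(x)-Q_j^-(x)\ge-r^2/8-r^2/8+r^2/4=0$.

Let $F$ be the convex envelope of $\min_lQ_l^++\frac12|\cdot|^2$. Its conjugate is a maximum of $\frac12$-strongly convex quadratics. So $F$ is convex and $2$-smooth, and $f=F-\frac12|\cdot|^2$ is $1$-smooth. Each $Q_j^-+\frac12|\cdot|^2$ is a convex minorant, so $Q_j^-\le f\le Q_j^+$, and $f$ interpolates the jets. The function $\min_j(f_j-\frac12|G_j|^2)+\frac12|\cdot|^2$ is another convex minorant, which gives the bound on $\inf f$.
\end{proof}

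\begin{lemma}[Noisy slope]\label{slope}
Let $s=\sigma/\eps\ge4$. Let a coordinate $y$ start at $0$ and receive i.i.d.\ gradients $\pm\sigma/4$ with mean $-\eps$. For any $r\ge8\eta\eps^2/\sigma$, with probability at least $9/10$,
$$\eps y_k\le2rk+8(\eta^2\eps^2/r)\log s\qquad\text{for all }k.$$
\end{lemma}

\begin{proof}
Here $\hat v_k=\sigma^2/16$. So $y_{k+1}=-\eta(\sigma/4+\delta)^{-1}\sum_{l\le k}w_lg_l$, where $w_l=\sum_{j=l}^ka_j\beta^{j-l}$. These weights are nonincreasing in $l$, they sum to $k$, and $w_1\le\sum_{j\le k}1/j\le\log(ek)$.

Let $\lambda=r\sigma/(8\eta\eps)\ge\eps$. By Hoeffding's lemma and Ville's inequality, with probability at least $1-e^{-4}$ we have $-\sum_{j\le l}g_j\le2\lambda l+\sigma^2/(8\lambda)$ for all $l$. Summation by parts then gives $\eps y_{k+1}\le rk+4(\eta^2\eps^2/r)\log(ek)$. To finish, use $\log(ek)\le2\log s+k/s^2$ and $4\eta^2\eps^2/(rs^2)\le r$.
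\end{proof}

\subsection{Pump I}

\begin{lemma}[Waves]\label{wave}
Let $0<\omega\le1$, $A>0$ and $\delta\le A$. Let $G_k=A\cos(\omega(k-1)_+\pm\pi/4)$. Feed $g_k=G_{k-\tau}$ to one coordinate of Adam, and put $E_n=-\sum_{k\le n}G_ku_k$.
\begin{enumerate}
\item[(a)] We have $|u_k|\le10$ for all $k$.
\item[(b)] If $\omega\tau\le1$ and $M\omega\ge C$, then
$E_n\ge An\big(c\tau/M-C(M\omega)^{-2}-C\omega^21\{\tau=0\}\big)-CA/\omega$.
\item[(c)] If $\tau\ge4$, there is $\omega\asymp1/\sqrt{\tau(M+\tau)}$, independent of $A$, for which
$$E_n\ge cA\omega\tau\min\{1,\sqrt{\tau/M}\}\,n-CA/\omega.$$
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $0\le2j<k$ we have $|g_k|\le2|g_{k-j}|+\sqrt2|g_{k-2j}|$. If $k-2j>\tau$, this follows from $g_k=2\cos(\omega j)g_{k-j}-g_{k-2j}$. Otherwise it follows from $|g_{k-2j}|=A/\sqrt2$.

Squaring and summing over $0\le j\le(n-1)/2$ shows that $g_k^2$ is at most $24$ times the average of the last $n$ squared gradients, for each $n\le k$. Since $\hat v_k$ is a convex combination of these averages, $|g_k|\le5\sqrt{\hat v_k}$. Using $b_k\le a_k$, we get $|u_k|\le\sqrt{1-a_k}\,|u_{k-1}|+5a_k$, and (a) follows by induction.

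For the other parts, write $\hat m_k=a_kY_k$ with $Y_k=\sum_{j\le k}\beta^{k-j}g_j$. Put
$$K=\frac{e^{-i\omega\tau}}{1-\beta e^{-i\omega}},\qquad Y_k^\circ=A\,\mathrm{Re}\big(Ke^{i(\omega(k-1)\pm\pi/4)}\big).$$
For $k\ge\tau$ we have $Y_k-Y_k^\circ=\beta^{k-\tau}(Y_\tau-Y_\tau^\circ)$.

(b) Here $|K|\asymp1/\omega$ and $|Y_\tau|\le A\tau$, so $|Y_k|+|Y_k^\circ|\lesssim A/\omega$. Sums of $g_j^2-A^2/2$ over intervals are $O(A^2/\omega)$. Summation by parts therefore gives $\hat v_k=\frac12A^2(1+O(a_k/\omega))$.

Let $k_0=\lceil C/\omega\rceil$, so that $a_k/\omega$ is small for $k\ge k_0$. With $\chi=(A/\sqrt2+\delta)^{-1}\asymp1/A$,
$$-G_ku_k=-\chi a_kG_kY_k+O(Aa_k^2/\omega^2)\qquad(k\ge k_0).$$
The product $G_kY_k$ is the sum of the constant $\frac12A^2\,\mathrm{Re}\,K$, a sinusoid of frequency $2\omega$, and $\beta^{k-\tau}$ times a sinusoid of frequency $\omega$. Both sinusoids have amplitude $O(A^2/\omega)$. The weights $a_k\le\omega$ are monotone, so these two terms contribute $O(A/\omega)$ to $E_n$. By (a), so do the terms with $k<k_0$. Next,
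$$-\mathrm{Re}\,K=|K|^2\Big(2\sin\big(\omega(\tau-\tfrac12)\big)\sin\tfrac\omega2-\tfrac1M\cos(\omega(\tau-1))\Big)\ge c\tau-C1\{\tau=0\}-\frac C{M\omega^2}.$$
Claim (b) now follows from $a_k\ge1/M$, from $a_k\le a_k^2/\omega^2+\omega^2$, and from $\sum_{k_0\le k\le n}a_k^2/\omega^2\lesssim n(M\omega)^{-2}+1/\omega$.

(c) Let $\lambda$ be a large constant. If $M\ge\lambda^2\tau$, apply (b) with $\omega=\lambda/\sqrt{M\tau}$.

Otherwise, since $\arg(1-\beta e^{-i\omega})\in[0,\pi/2)$, continuity gives some $\omega\in[\pi/(2\tau),\pi/\tau]$ with $K=-|K|$. Then $\gamma=|K|/M\asymp1$ and $Y_k^\circ=-|K|G_k$. The error $e_k=\hat m_k+\gamma G_k$ satisfies $|e_k|\le3A\beta^{(k-\tau)_+}$. By (a),
$$-\gamma G_ku_k=(\hat m_k-e_k)u_k\ge\frac{\hat m_k^2}{2A}-10|e_k|\ge\frac{\gamma^2G_k^2}{2A}-11|e_k|.$$
Summing gives $E_n\ge cAn-CA\tau$, as required.
\end{proof}

Fix $c_0=10^{-4}$. A \emph{clock} is a coordinate that receives the gradient $-\kappa$ at every step, where $\kappa>0$ and $\delta\le\kappa\le c_0\Lambda\eta$. It advances by $\eta'=\eta\kappa/(\kappa+\delta)\in[\eta/2,\eta]$ per step.

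\begin{lemma}\label{clock}
Take a clock and at most two waves with $A\omega\le c_0\Lambda\eta$, each coordinate having weight $\Lambda/4$. Assign to the iterate $x_k$ the derivative $-\kappa$ in the clock and $G_k$ in each wave. Assign values by $f_1=0$ and
$$f_{k+1}-f_k=c_0\Lambda\eta^2-\eta\sum_{\rm waves}G_ku_k.$$
These jets are compatible.
\end{lemma}

\begin{proof}
Two iterates that are $j\ge1$ steps apart are at distance at least $\sqrt\Lambda\eta j/4$, because of the clock. Their gradients differ by at most $2\sqrt2c_0\sqrt\Lambda\eta j$ in the dual norm. Their Taylor remainder is at most
$$c_0\Lambda\eta^2j+\kappa\eta j+2\cdot A\omega j\cdot10\eta j\le22c_0\Lambda\eta^2j^2\le\Lambda\eta^2j^2/128.\qedhere$$
\end{proof}

\subsection{Pump II}

\begin{lemma}\label{pump2}
Let $M\ge2$, $\tau\le M$, $N\ge1$ and $d_0=\lceil CN^3\rceil$. Let $\kappa>0$ satisfy $\delta\le\kappa\le c\min\{\Lambda\eta/M,\sigma\}/d_0$. Put $\bar F=c_1\min\{\Lambda\eta M,\sigma/\sqrt M\}$ for a small constant $c_1$.

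There is a finite compatible family in $\RR^{1+d_0}$, with total weight $\Lambda/2$ and $\|G\|_*^2\lesssim(\bar F^2+\kappa^2d_0^2)/\Lambda$, and an unbiased oracle at its nodes with total noise bound $\sigma/2$, such that the following holds. Async-Adam starts at a node of value zero and stays on the nodes up to time $N$. With probability at least $9/10$, its value at every time $k\le N$ is at least $c\eta\bar F(k-CM)/\sqrt M$.
\end{lemma}

\begin{proof}
{\bf Construction.} Write $x=(p,w)$. The scalar $p$ has weight $\Lambda/4$, and each coordinate of $w\in\RR^{d_0}$ has weight $\Lambda/(4d_0)$. By Hoeffding's inequality and a union bound, there are $2^{N+2}$ vectors in $\{\pm1\}^{d_0}$ whose pairwise inner products have modulus at most $d_0/(4N)$. Assign distinct such vectors $e_k$ to the times $k\le N$, and $e_B$ to the sign strings $B$ of length at most $N$.

Let $n=\lceil M\rceil$. Cycles start at the times $t=1+8nj$, $j\ge0$. A node is labeled by its time $k$ and by the coin flips applied in the steps before $k$. We define the oracle recursively.
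\begin{itemize}
\item If $k\in(t,t+n]$ for some cycle, the true gradient is zero, and the oracle returns $\pm(\sigma/4,\kappa e_k)$ with a fair sign.
\item Otherwise the oracle returns the exact gradient $(F_k,-\kappa e_B)$. Here $B$ lists the flips of all cycles with $t+2n<k$. Since $\tau\le n$, these flips are part of the label.
\end{itemize}
Call a cycle \emph{successful} if the momentum $m_*$ of $p$ at step $t+4n$ satisfies $|m_*|\ge c_2\sigma/\sqrt M$. In a successful cycle, put
$$F_k=-\sign(m_*)\,\bar F\,(1-|k-t-6n|/n)_+.$$
In other cycles, and at time $1$, put $F_k=0$. Along each path, define values by $f_1=0$ and $f_{k+1}-f_k=F_k(p_{k+1}-p_k)$.

Given the flips $B$ up to and including a cycle, the motion during $[t+4n,t+8n]$ is deterministic. We call these nodes the \emph{segment} of $B$.

\medskip\noindent{\bf Growth.} Let $k$ be a time on a segment. The steps $1,\dots,k$ split into blocks of length at most $8n+1$, each of which contains $n$ gradients $\pm\sigma/4$ for $p$. Since $\beta_2^{8n+1}\ge\beta^{8n+1}\ge c$, the coordinate $p$ has $\hat v_k\asymp\sigma^2$. In particular, $|p_{k+1}-p_k|\lesssim\eta$.

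Given the earlier cycles, $m_*$ is a constant plus a Rademacher sum of standard deviation at least $c\sigma/\sqrt M$. By symmetry and the Paley--Zygmund inequality, the cycle is successful with conditional probability at least $1/24$, if $c_2$ is small.

On the segment, $|m_k-\beta^{k-t-4n}m_*|\le\bar F$. If $c_1$ is small compared with $c_2$, then in a successful cycle $u_k$ has the sign of $m_*$, and $|u_k|\gtrsim1/\sqrt M$. So $f_k$ never decreases, and each success adds at least $c\eta\bar Fn/\sqrt M$. By Ville's inequality, with probability at least $9/10$, the first $j$ cycles contain at least $j/48-C$ successes for all $j$. This proves the growth bound.

\medskip\noindent{\bf Separation of the nodes.} Every coordinate of $w$ always receives $\pm\kappa$, so it has $\hat v_k=\kappa^2$, and $w$ evolves linearly with step $\eta'=\eta\kappa/(\kappa+\delta)\ge\eta/2$. Thus $w$ is a combination of at most $N$ of our vectors. Each coefficient is monotone along each path.

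For two nodes, let $\varrho$ be the Euclidean distance between their coefficient vectors. Gershgorin's theorem gives
$$\|x-x'\|_L^2\ge\Lambda\varrho^2/8+\Lambda(p-p')^2/4.$$
Distinct labels have $\varrho\ge\eta/(2M)$. Indeed, if they disagree on a flip, the corresponding coefficients have opposite signs and modulus at least $\eta'/M$. Otherwise they lie on one path, and the first step between them changes some coefficient by at least $\eta'/M$.

Hence the oracle is a well defined function of $x$. The $w$-part of every gradient has dual norm at most $2\kappa d_0/\sqrt\Lambda$, which is at most $\|x-x'\|_L/100$ for all distinct nodes. For compatibility, it therefore suffices to prove
\begin{align}\label{need}
|F-F'|\lesssim c_1\Lambda\varrho,\qquad|f'-f-F(p'-p)|\lesssim c_1\Lambda\big(\varrho^2+(p-p')^2\big)
\end{align}
for all pairs of nodes, and then to take $c_1$ small.

\medskip\noindent{\bf Proof of \eqref{need}.} The coefficient of $e_B$ vanishes off the paths through $B$. On those paths, it is a nondecreasing function of time alone. On the segment of $B$, it grows by at least $\eta'(1-\beta^n)\ge\eta/4$ per step.

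Suppose that both nodes lie on one segment, $j$ steps apart. Then $\varrho\ge\eta j/4$ and $|F-F'|\le c_1\Lambda\eta j$, and the remainder is $O(c_1\Lambda\eta^2j^2)$. So \eqref{need} holds.

Suppose that they do not lie on one segment. Let $\mathcal B$ consist of the strings $B$ whose segment contributes different amounts to $f$ and $f'$, or contains one of the two nodes with a nonzero value of $F$. Fix $B\in\mathcal B$. One of the nodes is outside its segment. If that node is off the paths through $B$, or earlier than $t+4n$, then the other is on such a path at a time at least $t+5n$. If instead it is on such a path and later than $t+8n$, then the other is off these paths or no later than $t+7n$. In each case, the coefficients of $e_B$ differ by at least $\eta n/4$. Hence $\varrho^2\ge|\mathcal B|\eta^2n^2/16$.

Each segment contributes $O(\bar F\eta n)=O(c_1\Lambda\eta^2n^2)$ to the value, so $|f-f'|\lesssim c_1\Lambda\varrho^2$. Moreover, $F$ and $F'$ vanish if $\mathcal B$ is empty, and otherwise have modulus at most $\bar F\le4c_1\Lambda\varrho$. This proves \eqref{need}.
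\end{proof}

\subsection{Proof of Theorem \ref{lower}}

Let $N=\lfloor cN_\phi\rfloor$ and $\eta_0=\eps^2/(\sigma\Lambda\phi)$. Let $D=Cs^2N^3$ in part (i) and $D=10^4$ in part (ii), and put $\kappa=\Lambda\eta/D$. Since $N_\phi\ge s^3/c$, we have $d\ge DN$ in part (i). We first choose $c_*\le1$ small, then a constant $C_1\ge10^4$ large, and finally $c$ small.

In each case below, we give compatible jets with value $0$ at $x_1=0$, values at least $-\Delta/2$, and $\|G\|_*^2\le\Delta$. We also give an oracle at the nodes; elsewhere the oracle is exact. Lemma \ref{ext} then yields a problem in $\cP_d$. Unused coordinates share the weight $\Lambda/4$, and they and their derivatives vanish at the nodes. Since $\sigma\eps/\Lambda\le c\Delta$, any quantity that is $O(\sigma\eps/\Lambda)$ is at most $\Delta/4$. Each case excludes the earlier ones.

\medskip\noindent{\bf Case 1: $\eta\le C_1\eta_0$.} Use the coordinate $y$ of Lemma \ref{slope}, with weight $\Lambda/4$ and noise bound $\sigma/2$. Take the jets $(y,-\eps y,-\eps)$ at the points with $\eps y\le\Delta/2$ that are reachable by time $N$. Apply the lemma with $r=8C_1\eta_0\eps^2/\sigma$. Then $2rN\le16C_1c\Delta\le\Delta/4$, and $(\eta^2\eps^2/r)\log s\lesssim\sigma\eps/\Lambda$. So the run stays on these nodes with probability at least $9/10$.

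\medskip\noindent{\bf Case 2: $\delta>\kappa$.} This cannot occur in part (ii), where $\delta\le\Lambda\eta_0\le\kappa$. In part (i), take $L_i=\Lambda/d$, no noise, and the jets of $-(\eps/d)\sum_ix^{(i)}$ at the first $N$ iterates. Each step lowers the value by at most $\eta\eps^2/(d\delta)\le D\eps^2/(\Lambda d)$. The total decrease is at most $\eps^2/\Lambda$.

\medskip\noindent{\bf Case 3: $\Lambda\eta\ge64\eps$.} Use one noiseless coordinate of weight $\Lambda/4$, with value $0$ and derivative $-\eps$ at every iterate. The iterates are spaced $\eta\eps/(\eps+\delta)\ge32\eps/\Lambda$ apart, so the jets are compatible.

\medskip From now on, $C_1\eta_0<\eta<64\eps/\Lambda$ and $\delta\le\kappa\le\eps$.

\medskip\noindent{\bf Case 4: $M>c_*s^2$.} Apply Lemma \ref{clock} to two waves with amplitude $\eps$, phases $\pm\pi/4$, and frequency $\omega=\min\{c_0\Lambda\eta/\eps,\ c_3/(\tau+1)\}$, where $c_3$ is small. Then $\|\nabla f(x_k)\|_1\ge\eps$ at every node.

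Since $\phi\le s^{1/3}$ and $\tau+1\le cs$, we have $\omega\ge c_0C_1s^{-4/3}$. So $M^2\omega^3\ge c_*^2(c_0C_1)^3$, which is as large as we wish. Lemma \ref{wave}(b) gives $E_n\ge-\eps\omega n/2-C\eps/\omega$ for each wave. As $\eta\eps\omega\le c_0\Lambda\eta^2$, all values are at least
$$-C\eta\eps/\omega\ge-C(\tau+1)\eps^2/\Lambda\ge-C\sigma\eps/\Lambda.$$

\medskip\noindent{\bf Case 5: $M\le c_*s^2$.} We claim that there are a compatible family and an oracle, with total weight at most $\Lambda/2$, total noise bound at most $\sigma/2$ and $\|G\|_*^2\lesssim\sigma\eps/\Lambda$, on which, with probability at least $9/10$,
\begin{align}\label{pump}
f_k\ge2rk-C\sigma\eps/\Lambda\quad(k\le N),\qquad\text{where }\ r\ge8\eta\eps^2/\sigma\ \text{ and }\ r\gtrsim\Lambda\eta^2.
\end{align}

Given the claim, add the coordinate $y$ of Case 1 with independent noise, and add $-\eps y$ to the values. Adding a linear function of a new coordinate preserves compatibility. Keep only the nodes of value at least $-\Delta/2$. Adam acts coordinatewise, so the two parts evolve as described until the run leaves these nodes. By \eqref{pump} and Lemma \ref{slope}, with probability at least $4/5$ the value stays above $-C\sigma\eps/\Lambda$ up to time $N$. On that event the run never leaves the nodes, and $|\partial_yf(x_k)|=\eps$ throughout.

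It remains to prove the claim. If $\eta\ge16\eps^2/(c_0\sigma\Lambda)$, use Lemma \ref{clock} without waves, and take $2r=c_0\Lambda\eta^2$. So assume that $\eta\lesssim\eps^2/(\sigma\Lambda)$.

Suppose that $\phi\le3\psi_0$, which always holds in part (ii). Use Lemma \ref{clock} with no wave if $\tau<4$, and otherwise with the wave of Lemma \ref{wave}(c) and $A=c_0\Lambda\eta/\omega$. This gives $r\asymp\psi_0\Lambda\eta^2$, which is at least $8\eta\eps^2/\sigma$ because $\eta>C_1\eta_0$. The additive loss and $\|G\|_*^2$ are both $O(\Lambda\eta^2(\tau+1)(M+\tau))$. This is $O(\sigma\eps/\Lambda)$, since $M\le s^2$ and $\tau+1\le s$. Together with $y$, we have used at most three coordinates.

Suppose that $\phi>3\psi_0$. Then $\sqrt M>2\psi_0$, so $M>4$, $\tau\le M$ and $\phi\le2\sqrt M$. Our choice of $D$ makes $\kappa$ admissible in Lemma \ref{pump2}, which gives
$$r\asymp\eta\bar F/\sqrt M\asymp\min\{\sqrt M\Lambda\eta^2,\ \eta\sigma/M\}.$$
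Both entries exceed a large multiple of $\eta\eps^2/\sigma$, the first because $\eta>C_1\eta_0$ and the second because $M\le c_*s^2$. In particular, $r\gtrsim\eta\eps^2/\sigma\gtrsim\Lambda\eta^2$. The additive loss is $O(\eta\bar F\sqrt M)=O(\eta\sigma)=O(\eps^2/\Lambda)$. Finally, $\bar F^2\le\Lambda\eta\sigma\sqrt M\lesssim\sigma\eps$ and $\kappa d_0\lesssim\eps$. This proves the claim.\qed

\subsection{Proof of Corollary \ref{cor}}

The lower bound in (a) is Theorem \ref{lower}(i) with $\phi=\psi$. For the upper bound, take
$$\eta=\frac{c'\eps^2}{\psi\Lambda\sigma},\qquad1-\beta_2=\Big(\frac{c'\eps^2}{(M+\tau)\sigma^2}\Big)^2,\qquad\delta=\frac\sigma d,\qquad T=\lceil C'\bar N\rceil,$$
with $c'$ small and then $C'$ large. We have $\iota\lesssim\log(C'd)$, so the assumption on $\Lambda\Delta$ implies \eqref{cond}. Also $R\le3c'\eps^2/\sigma$. Since $M+\tau\le2\sqrt M\psi$, we have $(M+\tau)\Lambda\eta\le2c'\eps$. Theorem \ref{upper} and Markov's inequality give $N_\eps\le T$.

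For (b), we first check that $\psi\ge W^{3/4}$ for every $M$. This is clear if $\tau=0$ or $\tau\ge M$. Otherwise, $\psi=\sqrt M+\tau^{3/2}/\sqrt M\ge2\tau^{3/4}\ge W^{3/4}$. Also $s^{1/3}\ge W^{3/4}$. So Theorem \ref{lower}(i) applies with $\phi=W^{3/4}$ for every $\beta_1$. At $M=W^{3/2}$, we have $\psi\le2W^{3/4}$ and $M+\tau\le2W^{3/2}$, so the tuning above gives the matching upper bound.\qed

\subsection{Proof of Proposition \ref{burst}}

Follow the proof of Theorem \ref{lower}(ii) with $\phi=W$. Case 2 does not occur. Case 1, Case 3 and the clock without waves depend on neither the delays nor $M$. It therefore remains to establish \eqref{pump}, for every $M$, when $C_1\eta_0<\eta\lesssim\eps^2/(\sigma\Lambda)$.

Let $P=W\eta'$, where $\eta'$ is the speed of the clock. On one coordinate of weight $\Lambda/4$, take the jets at $t=(k-1)\eta'$ of
$$\varphi(t)=\frac{\Lambda P}{300}\Big(t-\frac P{2\pi}\sin\frac{2\pi t}P\Big)-\kappa t.$$
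They are compatible because $|\varphi''|\le\Lambda/32$. By induction, gradients are read only at multiples of $P$, where $\varphi'=-\kappa$. So the coordinate does advance by $\eta'$ per step.

Since $\kappa\le\Lambda P/600$, the values grow at a rate $2r\asymp W\Lambda\eta^2$, and $r\ge8\eta\eps^2/\sigma$ because $\eta>C_1\eta_0$. The additive loss and $\|G\|_*^2$ are $O(\Lambda P^2)=O(\eps^2/\Lambda)$. Thus \eqref{pump} holds, and adding the coordinate $y$ as in Case 5 completes the proof.\qed

\end{document}
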